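# The Cost of Verifying That a Cognitive Eavesdropper Is Not Listening

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spectrum access game of Khalil and Ekici, a primary user obtains secrecy by letting a half-duplex secondary user transmit all the time. We ask whether the destination can verify that the secondary user does not listen anyway, and at what cost. On the two-user real Gaussian channel, we require the primary message to be secret whenever the secondary message is delivered. The error and secrecy tolerances are fixed and sum to less than one, and any shared key is subtracted from the primary throughput. With an i.i.d. Gaussian codeword of length $n$, the secondary user can covertly hear order $n^{4/5}$ samples. For the best code whose secondary rate is within $\delta_n$ of its corner-point value, where $n^{-1/2}\ll\delta_n\ll1$, the primary loss is asymptotic to a constant times $\sqrt n\,\ln^{3/4}(1/\delta_n)$. We find the constant in closed form, with a converse over all codes. As a consequence, we obtain the leading finite-blocklength loss of a Stackelberg leader who lowers its power to make the secondary user transmit.

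**Index Terms.** Cognitive radio, physical layer security, half-duplex eavesdropping, multiple access, second-order asymptotics.

## I. Introduction

An unlicensed user of a cognitive radio network can obtain spectrum by paying the licensee or by helping it. Khalil and Ekici [1] proposed a third way, in which the secondary user (SU) threatens to eavesdrop. In their Stackelberg game, the primary user (PU) can answer by lowering its power until transmission becomes just profitable for SU. Since SU is half-duplex, it then hears nothing, and PU needs no wiretap code.

This arrangement is not verified. An SU that values even a little knowledge of the primary message can skip a few of its own symbols, listen in those slots, and adjust the other symbols to hide the gaps. The destination can look for such behavior and drop the secondary packet when it finds it. In this paper we ask how much listening escapes the best test, and how much primary throughput must be spent to make that listening useless.

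Eavesdroppers who choose their observations are studied in the wiretap channel of type II and its extensions [2]–[4], where the number of observations is given in advance. The closest work to our question is that of Tahmasbi, Bloch and Yener [5], whose legitimate users learn an adversary's actions from their effect on a discrete channel. They obtain first-order rates, for actions that do not depend on what the adversary hears. Here the adversary is adaptive and is itself a user of the channel, so the amount it can hide depends on the code it is given.

Hidden activity usually follows a square-root law [6]. This includes sparse changes to a codeword over a fixed finite alphabet [7], [8]. The second-order term is also of order $\sqrt n$ in the bounds for a passive eavesdropper [9] and at the corner points of the Gaussian multiple access channel without secrecy [10]. Our problem has a different scale. A skipped symbol is hard to detect when it is small, and a Gaussian channel cannot be used near capacity without small symbols.

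The *contributions* of the paper are the following. First, we give a test whose resolution is governed by the inverse fourth moment of the secondary codeword, and we derive an $n^{4/5}$ law for i.i.d. Gaussian codewords. Next, we find how small this moment can be near capacity. We then prove that, for fixed tolerances summing to less than one and a secondary rate gap $n^{-1/2}\ll\delta_n\ll1$, the optimal primary loss net of key is an explicit constant times $\sqrt n\ln^{3/4}(1/\delta_n)$, up to a factor $1+o(1)$. Finally, we apply this result to the leader's problem in [1]. To our knowledge, neither the question nor these laws have appeared before.

Several tools are borrowed. Gauss quadrature constellations are due to Wu and Verdú [11], and scaled, reweighted Gauss–Hermite rules appear in [12]. The near-Gaussian behavior of good codes and good inputs is developed in [13], [14]. The spectral splitting in Lemma 6 is of the kind used by Tan [10]. Weighted chi-square tests with matching random alternatives are standard in minimax detection [15].

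Section II gives the background and Section III defines the problem. Section IV studies inputs that avoid zero. Sections V and VI contain the coding scheme and the converse. Section VII states the main results, and Section VIII concludes.

## II. Background

We use nats and write $C(x)=\frac12\ln(1+x)$. The $\mathcal N(0,t)$ density is $\phi_t$, its $n$-fold product measure is $\phi_t^n$, and $\Phi$ is the standard normal distribution function. We write $f\ll g$ for $f=o(g)$.

### A. The Threat Game

Let $a,b,c>0$ be the primary, eavesdropper and secondary power gains. Put
$$A=aP_0,\quad B=bP_0,\quad p=cP_1^{\max},\quad s=1+A,\quad v=s+p,\quad \kappa=\sqrt{b/a}.$$
In [1], PU chooses its power $P_0$, and SU chooses the fraction $\alpha$ of time in which it transmits. The destination decodes SU first, and the utilities are
$$u_0(P_0,\alpha)=C(A)-(1-\alpha)C(B)-\gamma P_0,\qquad u_1(P_0,\alpha)=\alpha\,(C(p/s)-\beta).\tag{1}$$
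Let $Q$ solve $C(p/(1+aQ))=\beta$, and let $P^*(1)$ maximize $u_0(\cdot,1)$ over the allowed powers. If $0<Q<P^*(1)$, a leader who wants $\alpha=1$ plays $P_0=Q-\epsilon$. Its utility approaches $u_0(Q,1)$ as $\epsilon\to0$.

Below, $P_0$ may depend on $n$ provided it converges to a positive limit. All estimates are uniform under this dependence.

### B. Hermite Polynomials and Gaussian Smoothing

We use the following classical facts [16]. Let $h_j$ be the Hermite polynomials orthonormal for $\nu=\mathcal N(0,1)$. Then $|h_j(0)|\le1$, and $h_m(0)^2\asymp m^{-1/2}$ for even $m$. For complex $z,z'$ and $|\rho|<1$, Mehler's formula reads
$$\sum_j\rho^jh_j(z)h_j(z')=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho zz'-\rho^2(z^2+z'^2)}{2(1-\rho^2)}.\tag{2}$$
Taking $z=x+iy$, $z'=\bar z$, $\rho=e^{-t}$ and keeping one term gives
$$\big|h_j(z)^2e^{-z^2/2}\big|\le\frac1{\sqrt{1-e^{-2t}}}\exp\Big(jt-\frac{x^2}2\tanh\frac t2+\frac{y^2}2\coth\frac t2\Big).\tag{3}$$
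The Gauss–Hermite rule $\nu_m$ is a probability measure on the zeros of $h_m$. It agrees with $\nu$ on polynomials of degree below $2m$. By the quadrature error formula, each of its even moments is at most that of $\nu$.

We also need a simple *smoothing fact*. For bounded Lipschitz $f$ and $t,\zeta>0$, there is a bounded $\tilde f$ with $|\tilde f*\phi_t-f|\le\zeta$. The bound on $\tilde f$ depends only on $t$, $\zeta$, $\|f\|_\infty$ and the Lipschitz constant. To see this, convolve $f$ with a narrow Schwartz kernel of integral one whose Fourier transform has compact support. Such a kernel is the convolution of $\phi_t$ with another Schwartz function.

## III. The Covert Listening Problem

In slot $i\le n$, the destination receives $Y_i=U_i+\tilde X_i+N_i$, where $U$ is the primary signal. SU either sends a real number $\tilde X_i$ and hears nothing, or *listens*. When it listens, $\tilde X_i=0$ and it hears $Z_i=\kappa U_i+N_i'$. All noises are independent standard Gaussians, and there is no feedback.

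A code has independent uniform messages $W_0,W_1$ and a key $K$, taking $M_0$, $M_1$ and $M_K$ values. Only PU and the destination know $K$. The encoders may use independent private randomness. They map $(W_0,K)$ to $U$ and $W_1$ to $X$, with $\|U\|^2\le nA$ and $\|X\|^2\le np$. The decoder maps $(Y,K)$ to a pair of messages or to an alarm.

An *honest* SU sends $X$. A general *strategy* knows the code and $W_1$, may randomize, and chooses each action using everything heard so far. Its view $V$ consists of $W_1$, its randomness and its observations. Let $\mathcal S$ be the event that SU is *served*, meaning that the decoder outputs the correct $W_1$.

**Definition 1.** Fix $\eta_1,\eta_2>0$ with $\eta_1+\eta_2<1$. A code is *verifiably secret* if both messages are decoded with probability at least $1-\eta_1$ when SU is honest, and every strategy satisfies
$$\Pr(\mathcal S)\;d_{\rm TV}\big(P_{W_0V|\mathcal S},\,P_{W_0}\times P_{V|\mathcal S}\big)\le\eta_2.\tag{4}$$

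Condition (4) has the form used in quantum key distribution [17]. It says that SU cannot both be served and learn about $W_0$. An SU that gives up its packet can still listen, as it does when $\alpha=0$ in (1).

Fix a sequence $n^{-1/2}\ll\delta_n\ll1$. Let $S_n$ be the supremum of $\ln(M_0/M_K)$ over verifiably secret codes with $\ln M_1\ge n(C(p/s)-\delta_n)$. Define $L=\ln(1/\delta_n)$ and
$$\mu=\Phi^{-1}(1-\eta_1)+\Phi^{-1}(1-\eta_2),\qquad \vartheta=\operatorname{arccosh}\Big(1+\frac sp\Big),\qquad J=\frac{\sqrt\pi}{12p^2}\Big(\frac L{\vartheta\tanh\vartheta}\Big)^{3/2}.\tag{5}$$

We begin with the test that the destination applies after decoding.

**Lemma 1.** Let the prescribed codeword $x$ have nonzero entries. Put $\sigma^2=2\sum_ix_i^{-4}$, assume $\max_ix_i^{-2}=o(\sigma)$, and let
$$T=\frac1\sigma\sum_i\frac{(Y_i-U_i-x_i)^2-1}{x_i^2}.\tag{6}$$
If SU is honest, $T$ converges in law to $\mathcal N(0,1)$. For fixed $z$ and $\mu_1>0$, uniformly over strategies,
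$$\Pr(T\le z,\ \text{SU listens at least }\mu_1\sigma\text{ times})\le\Phi(z-\mu_1)+o(1).$$

*Proof.* Condition on the actions of SU, which are independent of $N$. Let $\Delta=\tilde X-x$ and $H=\sum\Delta_i^2/x_i^2$. Each listening slot contributes $1$ to $H$, and
$$\sigma T=\sum\frac{N_i^2-1}{x_i^2}+H+2\sum\frac{\Delta_iN_i}{x_i^2}.$$
The first sum, divided by $\sigma$, is asymptotically standard normal by Lyapunov's theorem. The last term has variance at most $4H\max x_i^{-2}$, which is $o(H^2)$ uniformly for $H\ge\mu_1\sigma$. ∎

The next result shows that Gaussian codewords are poorly suited to verification.

**Proposition 1.** Let $X$ have i.i.d. $\mathcal N(0,p)$ entries, with no hard power constraint, and let the destination know $U$ and $X$. For each $\zeta>0$ there are $c_1,c_2>0$ such that:

1. Some strategy listens at least $c_1n^{4/5}$ times with probability tending to one, and changes the law of $(U,X,Y)$ by at most $\zeta$ in total variation.
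2. Some test has false alarm probability at most $\zeta+o(1)$, and every strategy has probability at most $\zeta+o(1)$ of passing it while listening more than $c_2n^{4/5}$ times.

*Proof.* In each slot with $|X_i|\le\theta n^{-1/5}$, let SU listen or send $2X_i$ with equal probability. It listens order $\theta n^{4/5}$ times. Each such slot has chi-square divergence $\cosh(X_i^2)-1$, hence relative entropy at most $X_i^4/2$. The expected total is $O(\theta^5)$, so Pinsker's inequality gives the first claim for small $\theta$.

For the second claim, apply Lemma 1 to the slots with $|X_i|>n^{-1/5}$. By Chebyshev's inequality, with probability tending to one, $\sigma\asymp n^{4/5}$ and only $O(n^{4/5})$ slots are left out. ∎

## IV. Keeping Symbols Away from Zero

Lemma 1 suggests minimizing $\mathbb EX^{-4}$ among inputs that nearly achieve $C(p/s)$. We construct such an input, together with a test function that will certify its optimality. Let $m\to\infty$ through even integers, and put
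$$\lambda=\frac{\coth\vartheta}p,\qquad r=1-\tanh\vartheta,\qquad J_m=\frac\pi3\,\phi_p(0)(\lambda m)^{3/2}.$$
Then $(1-r)\lambda=1/p$, and $J_m\sim J$ when $m\sim L/(2\vartheta)$. For $\varrho\in\{0,r\}$, define
$$\Gamma_\varrho(\xi)=\frac1{\xi^4}\left[1-\big(1+(m+\tfrac\varrho2)\xi^2\big)e^{-\varrho\xi^2/2}\frac{h_m(\xi)^2}{h_m(0)^2}\right].\tag{7}$$
This function is entire, since $h_m(\xi)/h_m(0)=1-m\xi^2/2+O(\xi^4)$. It is a minorant of Markov–Stieltjes type: $\Gamma_\varrho(\xi)\le\xi^{-4}$ on the real line, with equality at the zeros of $h_m$.

**Lemma 2.** For large $m$, all zeros of $h_m$ have modulus at least $m^{-1/2}$. Moreover, $\sup_{\mathbb R}\Gamma_\varrho=O(m^2)$ and
$$\int\Gamma_\varrho(\xi)e^{-(1-\varrho)\xi^2/2}d\xi\sim\frac\pi3m^{3/2}.$$

*Proof.* Put $\xi=u/\sqrt m$ and $\psi(u)=e^{-\xi^2/4}h_m(\xi)/h_m(0)$. Hermite's equation becomes
$$\psi''+q\psi=0,\qquad q(u)=1+\frac1{2m}-\frac{u^2}{4m^2},\qquad\psi(0)=1,\quad\psi'(0)=0.$$
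Thus $\psi\to\cos$ locally uniformly in $\mathbb C$. By the maximum principle, we also have locally uniform convergence
$$m^{-2}\Gamma_\varrho(u/\sqrt m)\to\frac{1-(1+u^2)\cos^2u}{u^4}=\frac{\sin^2u}{u^2}-\frac{u^2-\sin^2u}{u^4}.$$
Together with $\Gamma_\varrho\le\xi^{-4}$, this proves the first two claims. The integral in the statement equals
$$m^{3/2}\int u^{-4}\Big[e^{-(1-\varrho)u^2/(2m)}-\big(1+(1+\tfrac\varrho{2m})u^2\big)\psi^2\Big]du.$$
The quantity $q\psi^2+\psi'^2$ is nonincreasing in $|u|$, so $\psi^2\le2$ on $|u|\le m$. Dominated convergence applies on this range. The range $|u|>m$ contributes $O(1/m)$ to the last integral, since $\int\psi^2du=\sqrt{2\pi m}/h_m(0)^2=O(m)$. The limit function has integral $\pi-2\pi/3=\pi/3$. ∎

**Lemma 3.** Let $\varepsilon_m=m^4e^{-2m\vartheta}$. For large even $m$ there is a random variable $X$ with $|X|\ge(\lambda m)^{-1/2}$ and
$$\mathbb EX^2=p+O(\varepsilon_m),\quad\mathbb EX^4=O(1),\quad\mathbb EX^{-4}\sim J_m,\quad I(X;X+\sqrt s\,N_1)\ge C(p/s)-O(\varepsilon_m).$$

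*Proof.* Let $\pi_m$ be the image of $\sqrt{1-r}\,e^{r\xi^2/2}\nu_m(d\xi)$ under $x=\xi/\sqrt\lambda$. The same operation applied to $\nu$ gives $\mathcal N(0,p)$. Let $X$ have law proportional to $\pi_m$.

Put $f_j(\xi)=h_j(\sqrt2\xi)$. For $j\ge1$, (3) with $t=1/j$ gives
$$|f_j(\xi)|\le O(j^{1/4})\exp\Big(\frac{\xi^2}2\Big(1-\tanh\frac1{2j}\Big)\Big).$$
Comparison of even moments therefore yields
$$\int(1+\xi^2)|f_j|\,d(\nu+\nu_m)=O(j^2).\tag{8}$$
By (2) with $\rho=ie^{-\vartheta}$ and $z'=0$, the function $e^{r\xi^2/2}$ has an expansion in the $f_j$ with coefficients $O(e^{-j\vartheta})$. Exactness of $\nu_m$ and (8) show that $\pi_m$ has mass $1+O(\varepsilon_m)$ and second moment $p+O(\varepsilon_m)$. Its fourth moment is at most $3p^2$.

Next, with $x=\xi/\sqrt\lambda$ and $x'=\xi'/\sqrt\lambda$,
$$e^{r(\xi^2+\xi'^2)/2}\int\frac{\phi_s(y-x)\phi_s(y-x')}{\phi_v(y)}dy=\text{const}\cdot\sum_je^{-j\vartheta}f_j(\xi)f_j(\xi').\tag{9}$$
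Indeed, using (2), $v=p\cosh\vartheta$ and $s(v+p)=p^2\sinh^2\vartheta$, both sides are constant multiples of
$$\exp\Big(\frac{\xi\xi'}{\sinh\vartheta}-\frac{\coth\vartheta-1}2(\xi^2+\xi'^2)\Big).$$
Integrate (9) against $\nu_m-\nu$ in each variable. The terms with $j<2m$ vanish, so (8) gives $\int(\pi_m*\phi_s-\phi_v)^2/\phi_v=O(\varepsilon_m)$. After normalization, the output $Y$ satisfies $D(P_Y\|\phi_v)=O(\varepsilon_m)$. The information bound follows from
$$I(X;Y)=C(p/s)+\frac{\mathbb EX^2-p}{2v}-D(P_Y\|\phi_v).$$

Finally, $\Gamma_0$ is a polynomial of degree $2m-2$. By Lemma 2,
$$\int\xi^{-4}d\nu_m=\int\Gamma_0\,d\nu\sim\frac\pi3\phi_1(0)m^{3/2}.$$
Inserting $e^{r\xi^2/2}$ does not change this asymptotic value. The factor is $1+O(\zeta^2)$ on $|\xi|\le\zeta$, and the remaining nodes contribute $O(\zeta^{-4})$. Multiplication by $\lambda^2\sqrt{1-r}$ gives $\mathbb EX^{-4}\sim J_m$. ∎

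Now let $G(x)=\lambda^2\Gamma_r(\sqrt\lambda x)$. By Lemma 2, $G(x)\le\min\{x^{-4},c_0m^2\}$ for a constant $c_0$, and $\int G\phi_p\sim J_m$. The next lemma shows that the mean of $G$ can be measured at the channel output.

**Lemma 4.** There is a real function $g$ with $g*\phi_s=G$ and
$$\|g\|_\infty+\int g^2\phi_v\le m^{O(1)}e^{2m\vartheta}.$$

*Proof.* For $t\in[\vartheta,2\vartheta]$, put
$$\omega_1(t)=\frac1p-\lambda\tanh\frac t2,\qquad\omega_2(t)=\lambda\coth\frac t2-\frac1p.$$
Both functions are nonnegative and have negative derivatives bounded away from zero. Direct calculation gives
$$\omega_1(\vartheta)=\frac1{p+v},\qquad\omega_2(\vartheta)=\frac1s,\qquad\omega_1(2\vartheta)=0.$$
By (3) and (7), with the maximum principle inside the unit disc,
$$|G(x+iy)|\le m^{O(1)}\exp\big(mt+\tfrac12\omega_1(t)x^2+\tfrac12\omega_2(t)y^2\big).\tag{10}$$
Define $g(w)=\int G(w+iy)\phi_s(y)dy$, which is real by conjugate symmetry. Taking $t=2\vartheta$ in (10) bounds $\|g\|_\infty$ as required. The convolution $g*\phi_s(x)$ is an absolutely convergent, rotationally symmetric average of $G$ around $x$, so it equals $G(x)$.

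Write $g(w)$ as the integral of $G(z)e^{(z-w)^2/(2s)}/(i\sqrt{2\pi s})$ over $\operatorname{Re}z=w$. Move this line to $\operatorname{Re}z=x$, apply (10) with $t>\vartheta$, and minimize over $x$. We obtain
$$|g(w)|\le\frac{m^{O(1)}e^{mt}}{\sqrt{1-s\omega_2(t)}}\exp\frac{w^2}{2(s+1/\omega_1(t))}.$$
At $t=\vartheta+1/m$, both $1-s\omega_2(t)$ and $s+1/\omega_1(t)-2v$ are positive and of order $1/m$. Squaring and integrating against $\phi_v$ completes the proof. ∎

## V. A Verifiably Secret Code

The test (6) limits the number of samples that a served SU can hear. The following lemma makes those samples useless. It adapts the strong soft-covering method of [3], [4] to adaptive Gaussian observations.

**Lemma 5.** Let $\sqrt n\le k\le n$ and $0<A'\le A$. For each of $M_0$ labels, draw a bin of $M\ge e^{kC(B)+k^{3/4}}$ codewords with i.i.d. $\mathcal N(0,A')$ entries. Let $W'$ be a uniform label and let $U$ be uniform in its bin. With probability $1-o(1)$, the codebook has the following property. For every strategy that listens at most $k$ times, there is a law $\mathbb Q$ with $d_{\rm TV}(P_{W'V},P_{W'}\times\mathbb Q)=o(1)$, uniformly over strategies.

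*Proof.* Let $B'=\kappa^2A'$. For a set $\mathcal I$ of at most $k$ slots and $z\in\mathbb R^{\mathcal I}$, put
$$R(u,z)=\prod_{i\in\mathcal I}\frac{\phi_1(z_i-\kappa u_i)}{\phi_{1+B'}(z_i)}.$$
Let $R_w(z)$ be its average over bin $w$. With $\Theta=kC(B)+k^{2/3}$, let $\bar R(z)$ be the mean of $R\,\mathbf 1\{R\le e^\Theta\}$ for Gaussian $u$. Call $(w,\mathcal I,z)$ *bad* if $R_w(z)<\bar R(z)-1/n$.

The truncated ratios are nonnegative and have second moment at most $e^\Theta$. By the lower-tail Chernoff bound, a triple is bad with probability at most $\exp(-Me^{-\Theta}/(2n^2))\le4^{-n}$. Average over $w$, integrate $z$ against $\phi_{1+B'}^{|\mathcal I|}$, and sum over all $\mathcal I$. The resulting total weight of bad triples has mean at most $2^{-n}$. Fix a codebook for which it is at most $2^{-n/2}$.

Let $\mathbb Q$ be the law of the view when the strategy is fed i.i.d. $\mathcal N(0,1+B')$ observations. Given $W'=w$, the true view has density $R_w$ with respect to $\mathbb Q$. Under $P_{W'}\times\mathbb Q$, a bad triple has probability at most the total weight above. Hence the distance in the statement is
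$$\mathbb E(1-R_{W'})^+\le2^{-n/2}+\frac1n+\mathbb E_{\mathbb Q}(1-\bar R).$$
The last term is the probability that $\ln R>\Theta$ when the strategy faces an i.i.d. Gaussian $U$. In that experiment $\ln R$ is a random walk stopped by step $k$, with drift $C(B')\le C(B)$ and bounded step variance. Kolmogorov's inequality bounds the probability by $O(k^{-1/3})$. ∎

**Proposition 2.** $S_n\ge nC(A)-(\mu+o(1))C(B)\sqrt{2nJ}$. This holds even if a deviating SU has unlimited power, and a key of $O(\ln n)$ nats suffices.

*Proof.* Fix $\mu_1>\mu$, and choose $z>\Phi^{-1}(1-\eta_1)$ with $\Phi(z-\mu_1)<\eta_2$. Let $k=\lceil\mu_1\sqrt{2nJ}\rceil$ and $\sqrt n\ll\tau\ll\min\{k,n\delta_n\}$.

*Secondary code.* Let $m$ be the least even integer above $(L+\sqrt L)/(2\vartheta)$, so that $\varepsilon_m=o(\delta_n)$. Scale the input of Lemma 3 by a factor $1-o(\delta_n)$ to make its power at most $p-\tau/n$. This costs $o(\delta_n)$ in mutual information, whose derivative in the signal-to-noise ratio is at most half the input variance [18]. Draw $\lceil e^{n(C(p/s)-\delta_n)}\rceil$ codewords i.i.d. from this law.

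*Primary code.* Take a field $\mathbb F$ with $n^2\le|\mathbb F|\le2n^2$, and a uniform dummy index $W''$ with $M''=\lceil e^{kC(B)+k^{3/4}}\rceil$ values. Let $M_0=2^l$ be the largest power of two with $\ln(M_0M''|\mathbb F|)\le nC(A)-2\tau$.

The key has independent parts $K_1,K_2,K_3$. The first two are uniform in $\mathbb F$. The third is uniform in a multiset of $n^4$ points of $\{0,1\}^l$ on which every nontrivial character has mean at most $1/n$ in absolute value. Such a multiset exists by Hoeffding's inequality and a union bound.

PU forms $W'=W_0\oplus K_3$ and writes $(W',W'')$ injectively as $(y_1,\dots,y_n)\in\mathbb F^n$. It appends the Wegman–Carter tag $K_1+\sum y_iK_2^i$ [19]. The resulting uniform index selects a codeword with i.i.d. $\mathcal N(0,A-\tau/n)$ entries. Thus
$$\ln(M_0/M_K)=nC(A)-(1+o(1))kC(B).$$

*Decoding.* Without using the key, the destination decodes the secondary codeword and then the primary index by threshold decoding. It raises an alarm if the tag is wrong, or if (6), computed with the decoded codewords, exceeds $z$.

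Both codebook sizes lie below the corresponding mutual informations by much more than $\sqrt n$ nats. Both information densities have bounded variance. For SU this follows from $\mathbb EX^4=O(1)$, because the output density is bounded above and, by Jensen's inequality, is at least $e^{-O(1+y^2)}$. The usual random coding bound therefore gives decoding error $o(1)$ for an honest SU.

By Chebyshev's inequality, all but a vanishing fraction of codewords meet their power constraint and, for SU, satisfy $\sum x_i^{-4}\sim nJ$. Fix codebooks with these properties and that of Lemma 5. The encoders send zero in place of any codeword of excessive power, which affects every experiment with probability $o(1)$. By Lemma 1, the honest error probability is $1-\Phi(z)+o(1)<\eta_1$.

*Secrecy.* The key part $K_2$ is independent of the transmitted index and $Y$. Under any strategy, a wrong primary index therefore passes the tag check with probability at most $n/|\mathbb F|$. Apart from this event, a served SU has passed (6) with the true codewords. By Lemma 1, it is served after more than $k$ listening slots with probability at most $\Phi(z-\mu_1)+o(1)$.

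Apply Lemma 5 to the strategy stopped after $k$ observations. It follows that the law of $(W',V)$ restricted to $\mathcal S$ is the sum of two nonnegative measures. The first has density $0\le f\le1$ with respect to $P_{W'}\times\mathbb Q$. The second has mass at most $\Phi(z-\mu_1)+o(1)$.

Now $W_0=W'\oplus K_3$, and $K_3$ is independent of $(W',V,\mathbf 1_{\mathcal S})$. By Parseval's identity, convolution with the law of $K_3$ brings $f(\cdot,V)$ within $1/n$ of its mean in $L^2$, as in [20]. The left side of (4) is thus at most $\Phi(z-\mu_1)+o(1)<\eta_2$. Letting $\mu_1\downarrow\mu$ completes the proof. ∎

## VI. An Attack on Every Code

Fix $0<\mu_0<\mu_1<\mu$, and put
$$d=\mu_0C(B)\sqrt{2nJ},\qquad k=\mu_1\sqrt{2nJ},\qquad\Lambda=n\delta_nL,\qquad\sqrt n\ll\tau\ll d.$$
Note that $\Lambda\gg d+n\delta_n$. Throughout this section we consider codes, for infinitely many $n$, with honest error probability at most $\eta_1$ and
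$$\ln(M_0/M_K)\ge nC(A)-d,\qquad\ln M_1\ge n(C(p/s)-\delta_n).\tag{11}$$
We show that they violate (4).

Let $\mathcal C$ be the event that both messages are decoded. A property holds *on success* if, for an honest SU, the probability that $\mathcal C$ occurs and the property fails tends to zero. Write $Y'=U+N$.

### A. Small Secondary Symbols Are Unavoidable

**Lemma 6.**

1. Let $\mathcal B\subset\mathbb R^n$ depend only on $X$ and independent auxiliary randomness. If $\phi_s^n(\mathcal B)\le e^{-2d}$, then $Y'\notin\mathcal B$ on success.
2. If $\mathcal B$ is deterministic and $\phi_v^n(\mathcal B)\le e^{-\Lambda}$, then $Y\notin\mathcal B$ on success.

*Proof.* With probability $1-o(1)$, we have $\|N\|^2\ge n-\tau$ and $\|Y'\|^2\le ns+\tau$. On the first event, the noise density is at most $(2\pi e)^{-n/2}e^{\tau/2}$. The part of $\mathcal B$ with $\|y\|^2\le ns+\tau$ has volume at most $(2\pi es)^{n/2}e^{\tau/2}\phi_s^n(\mathcal B)$. Given $K$ and $X$, the decoding regions of the primary messages are disjoint. Therefore
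$$\Pr(\mathcal C,\,Y'\in\mathcal B)\le o(1)+M_0^{-1}s^{n/2}e^\tau\,\mathbb E\,\phi_s^n(\mathcal B),\tag{12}$$
which proves the first claim.

For the second, let $\Sigma=\mathbb E[XX^{\mathsf T}]$, and let $\Pi$ project onto its eigenspaces with eigenvalues above $\sqrt n$. The matrix $\Omega=\Pi+n^{-1/2}(\mathrm{Id}-\Pi)\Sigma$ has eigenvalues in $[0,1]$ and trace at most $2p\sqrt n$. Hence
$$\int e^{y^{\mathsf T}\Omega y/(4s)}\,\phi_s^n(dy)\le e^{p\sqrt n}.$$
By Markov's inequality and the first claim, $Y'^{\mathsf T}\Omega Y'\le12sd$ on success.

Since $X$ and $Y'$ are independent, the conditional second moment of $\langle Y',(\mathrm{Id}-\Pi)X\rangle$ given such a $Y'$ is at most $12sd\sqrt n=o(d^2)$. Also,
$$2\langle\Pi Y',\Pi X\rangle\le2\langle\Pi Y',\Pi Y\rangle\le\tfrac14\|\Pi Y\|^2+4\|\Pi Y'\|^2.$$
Expanding $Y=Y'+X$, we find that $\|Y\|^2\le nv+\frac14\|\Pi Y\|^2+O(d)$ on success. By Cauchy–Schwarz, the part of $\mathcal B$ in this region has volume at most
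$$(2\pi ev)^{n/2}e^{O(d)}\int_{\mathcal B}e^{\|\Pi y\|^2/(8v)}\phi_v^n(dy)\le(2\pi ev)^{n/2}e^{O(d)-\Lambda/2}.$$
Repeat the argument for (12) with the decoding regions of message pairs. Since $M_0M_1\ge v^{n/2}e^{-d-n\delta_n}$, the resulting probability tends to zero. ∎

From now on, $m$ is the largest even integer below $(L-\sqrt L)/(2\vartheta)$.

**Lemma 7.** There is a sequence $\zeta_n\to0$ with $\zeta_n^{-4}=o(J)$ such that, on success,
$$\sum_iG(X_i)\ge(1-o(1))nJ,\qquad\#\{i:|X_i|\le\zeta_n\}=O(\zeta_nn).$$

*Proof.* Let $H=n/\Lambda=e^L/L$. We claim that any $f$ with $\|f\|_\infty\le H$ and $\int f^2\phi_v\le H$ satisfies, on success,
$$\frac1n\sum_i(f*\phi_s)(X_i)\ge\bar f-5,\qquad\text{where }\bar f=\int f\phi_v.\tag{13}$$
Put $\theta=1/(2H)$ and $\Psi(y)=\prod(1+\theta f(y_i))$. Using $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$, we have
$$\int\Psi^{-1}d\phi_v^n\le e^{-n\theta(\bar f-1)},\qquad\int\Psi(X+y)\,\phi_s^n(dy)\le e^{\theta\sum(f*\phi_s)(X_i)}.$$
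Markov's inequality and the two parts of Lemma 6 give, on success,
$$n\theta(\bar f-1)-\Lambda\le\ln\Psi(Y)\le\theta\sum(f*\phi_s)(X_i)+\Lambda.$$
This proves (13), since $2\Lambda/(n\theta)=4$.

The function $g$ of Lemma 4 is admissible, because $m^{O(1)}e^{2m\vartheta}\le H$ for large $n$. Since $\int g\phi_v=\int G\phi_p\sim J$, the first assertion follows.

For fixed $\zeta$, take a Lipschitz $f$ between the indicators of $[-\zeta,\zeta]$ and $[-2\zeta,2\zeta]$. Apply (13) to $-\tilde f/\zeta$, where $\tilde f$ comes from the smoothing fact with accuracy $\zeta$. On success, at most $(4\phi_p(0)+7)\zeta n$ symbols lie in $[-\zeta,\zeta]$. Now let $\zeta=\zeta_n$ tend to zero slowly enough. ∎

### B. Listening Without Detection

Call a codeword $x$ *regular* if it satisfies the two bounds of Lemma 7. For regular $x$, define
$$w_i=\min\{x_i^{-4},c_0m^2\}\,\mathbf 1\{|x_i|\le\zeta_n\},\qquad q_i=\frac{kw_i}{\sum_jw_j}.$$
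Since $w_i\ge G(x_i)-\zeta_n^{-4}$, we have $\sum w_i\ge(1-o(1))nJ$. Consequently
$$\sum q_i=k,\qquad\max q_i\le\bar q:=\frac{\ln^2n}{\sqrt n},\qquad\frac12\sum q_i^2x_i^4\le\mu_1^2+o(1),\qquad\sum q_ix_i^2=o(\sqrt n).\tag{14}$$
The last bound follows from the third by Cauchy–Schwarz, because only $o(n)$ of the $q_i$ are nonzero.

The attack is as follows. SU generates its codeword $x$ honestly. If $x$ is not regular, it sends $x$, and we set all $q_i=0$. Otherwise, independently in each slot, it listens with probability $q_i$ and sends $x_i/(1-q_i)$ with the remaining probability.

By (14), the energy sent is always at most $np+o(\sqrt n)$. Scaling all symbols by a fixed factor $1-o(n^{-1/2})$ restores the power constraint. This moves the input by $o(1)$ in norm, and hence the output law by $o(1)$ in total variation. We omit the factor below.

**Lemma 8.** Let $z_1=\Phi^{-1}(1-\eta_1)$. Let $\mathcal G$ be an event determined by $(W_0,K,U,W_1,X)$ that holds on success and implies that $X$ is regular. Under the attack,
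$$\Pr(\mathcal C\cap\mathcal G)\ge\Phi(z_1-\mu_1)-o(1).$$

*Proof.* Condition on a tuple in $\mathcal G$. The perturbation $\Delta_i=\tilde X_i-x_i$ has mean zero and variance $q_ix_i^2/(1-q_i)$. Also $|\mathbb E\Delta_i^j|\le2q_i|x_i|^j$ for $j\ge2$.

The likelihood ratio of the attacked output to the honest output is a product $R=\prod R_i$. Under the honest law, the $R_i-1$ are independent and centered. Since $|x_i|\le\zeta_n$ whenever $q_i>0$,
$$\mathbb E(R_i-1)^2=\sum_{j\ge2}\frac{(\mathbb E\Delta_i^j)^2}{j!}=(1+o(1))\frac{q_i^2x_i^4}2.$$
Minkowski's inequality gives $\|R_i-1\|_4=O(q_i)$, so $\sum\mathbb E(R_i-1)^4\to0$.

Take any subsequence of regular codewords on which the total variance converges to some $\sigma_*^2$. By (14), $\sigma_*\le\mu_1$. Lyapunov's theorem and Taylor expansion show that $\ln R$ converges in law to $\mathcal N(-\sigma_*^2/2,\sigma_*^2)$. The limit of $\mathbb E(t-R)^+$ is nondecreasing in $\sigma_*$. For $t=e^{\mu_1z_1-\mu_1^2/2}$, we therefore have, uniformly in regular $x$,
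$$\mathbb E(t-R)^+\le t\,\Phi(z_1)-\Phi(z_1-\mu_1)+o(1).$$
The conditional probability of $\mathcal C$ under the attack is at least $t$ times its honest value, minus $\mathbb E(t-R)^+$. Average over $\mathcal G$, and use that the honest probability of $\mathcal C\cap\mathcal G$ is at least $\Phi(z_1)-o(1)$. ∎

### C. What the Samples Reveal

The primary encoder may be randomized in any way. The next lemma shows that (11) leaves room for only about $d$ nats of useful randomness.

**Lemma 9.** There are sets $\mathcal N_w\subset\mathbb R^n$, determined by $X$ and the primary message $w$, with $|\mathcal N_w|\le e^{d+2\tau}$. On success, some $\bar u\in\mathcal N_{W_0}$ satisfies $\|U-\bar u\|^2\le24d$.

*Proof.* Let $D_w$ consist of those $y$ with $\|y\|^2\le ns+\tau$ for which, under some key, the decoder outputs primary message $w$ on $y+X$. These sets have total volume at most $M_K(2\pi es)^{n/2}e^{\tau/2}$. By (11) and Markov's inequality, all but a fraction $e^{-\tau/2}$ of the messages satisfy
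$$\operatorname{vol}D_w\le(2\pi e)^{n/2}e^{d+\tau}.$$
For the other messages, let $\mathcal N_w$ be empty.

Call $u$ a *signal of* $w$ if $\Pr(u+N\in D_w,\ \|N\|^2\ge n-\tau)>1/n$. The signals of $w$ form an open set, and $U$ is a signal of $W_0$ on success. Select $\mathcal N_w$ greedily from the rational signals, keeping squared distances above $24d$.

Suppose $j=\lceil e^{d+2\tau}\rceil$ points are selected. Noise moves one of them out of its Voronoi cell with probability at most $je^{-3d}\le1/(2n)$. Each cell therefore contains a part of $D_w$ of volume at least $(2\pi e)^{n/2}e^{-\tau/2}/(2n)$. This forces $j\le2ne^{d+3\tau/2}$, a contradiction. So the selection stops earlier, and by maximality it covers all signals of $w$. ∎

**Lemma 10.** Consider at most $e^{2d}$ sequences $(f_1,\dots,f_n)$ of functions with a fixed common bound and Lipschitz constant. They may depend on $X$ and independent auxiliary randomness. For fixed $\zeta>0$, on success every sequence satisfies
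$$\Big|\sum_iq_i\Big(f_i(U_i)-\int f_i\phi_A\Big)\Big|\le\zeta k.$$

*Proof.* Choose uniformly bounded $\tilde f_i$ with $|\tilde f_i*\phi_1-f_i|\le\zeta/4$, and consider $\sum q_i\tilde f_i(Y_i')$. Given $U$, its mean is within $\zeta k/4$ of $\sum q_if_i(U_i)$. Under $\phi_s^n$, its mean is within $\zeta k/4$ of $\sum q_i\int f_i\phi_A$.

Since $\sum q_i^2\le k\bar q$, Hoeffding's inequality bounds the probability of a deviation $\zeta k/4$ by $e^{-n^{0.9}}$ under either law. A union bound and the first part of Lemma 6 finish the proof. ∎

**Proposition 3.** $S_n\le nC(A)-(\mu-o(1))C(B)\sqrt{2nJ}$. This holds even if a deviating SU must satisfy $\|\tilde X\|^2\le np$.

*Proof.* Assume (11), and fix $\zeta>0$ with $\mu_0C(B)<\mu_1(C(B)-5\zeta)$. For small fixed $\theta>0$, define
$$\ell(u,z)=\max\Big\{\ln\frac{\phi_1(z-\kappa u)}{\phi_{1+B}(z)}-\theta(u^2+z^2)^2,\ -\frac1\theta\Big\}-\ln(1+e^{-1/\theta}).$$
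This function is bounded and Lipschitz, and $\int e^{\ell(u,z)}\phi_{1+B}(z)dz\le1$ for every $u$. We take $\theta$ so small that $f(u)=\mathbb E\,\ell(u,\kappa u+N_1')$ satisfies $\int f\phi_A\ge C(B)-\zeta$.

After listening in the set of slots $\mathcal I$, SU gives each vector $\bar u$ the score $\sum_{i\in\mathcal I}\ell(\bar u_i,Z_i)$. It forms the list $\mathcal L$ of messages $w$ for which some $\bar u\in\mathcal N_w$ has score at least $k(C(B)-4\zeta)$.

*The list contains $W_0$.* On success, $X$ is regular, Lemma 9 supplies $\bar u\in\mathcal N_{W_0}$, and Lemma 10 gives $\sum q_if(U_i)\ge k(C(B)-2\zeta)$. Condition on messages and codewords with these properties. Then
$$\sum q_i|U_i-\bar u_i|\le\sqrt{24dk\bar q}=o(k).$$
Under the attack, the score of $\bar u$ has mean at least $k(C(B)-3\zeta)$ and variance $O(k)$. Hence $W_0\in\mathcal L$ with conditional probability $1-o(1)$.

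*The list is short.* Let $\tilde W$ be an independent uniform message. Apply Lemma 10 to the functions $f_i(u)=\mathbb E\,e^{\ell(\bar u_i,\kappa u+N_1')}$, for all $\bar u\in\mathcal N_{\tilde W}$. They satisfy $\int f_i\phi_A\le1$. Averaging over $\tilde W$ shows that, on success, all but a vanishing fraction of messages $w$ satisfy
$$\sum q_i(f_i(U_i)-1)\le\zeta k\qquad\text{for every }\bar u\in\mathcal N_w.$$
For each such $\bar u$, under the attack,
$$\mathbb E[e^{\text{score}}\mid U,X]=\prod_i\big(1+q_i(f_i(U_i)-1)\big)\le e^{\zeta k}.$$
Each such $w$ therefore enters the list with probability at most $\exp(d+2\tau-k(C(B)-5\zeta))=o(1)$. Thus $|\mathcal L|=o(M_0)$ with conditional probability $1-o(1)$.

Let $\mathcal G$ collect the properties used in these two steps, and let SU discard its list when it exceeds this $o(M_0)$ bound. By Lemma 8,
$$\Pr(\mathcal S,\ W_0\in\mathcal L)\ge\Phi(z_1-\mu_1)-o(1).$$
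Condition (4) would bound this probability by $\eta_2+o(1)$. But $\Phi(z_1-\mu_1)>\eta_2$, since $\mu_1<\mu$. So (11) is impossible for verifiably secret codes, and we let $\mu_0\uparrow\mu$. ∎

## VII. The Cost of Verification

Propositions 2 and 3 together give the main result.

**Theorem 1.** Let $a,b,p>0$, and let $P_0$ converge to a positive limit. Fix $\eta_1,\eta_2>0$ with $\eta_1+\eta_2<1$, and let $n^{-1/2}\ll\delta_n\ll1$. With $\mu$ and $\vartheta$ as in (5),
$$S_n=nC(aP_0)-(1+o(1))\,\frac{\pi^{1/4}\mu\,C(bP_0)}{\sqrt6\,p}\,\sqrt n\left(\frac{\ln(1/\delta_n)}{\vartheta\tanh\vartheta}\right)^{3/4}.$$
The formula is the same whether or not a deviating SU is held to its power constraint.

*Remark 1.* The loss is $o(n)$, so the secrecy that [1] assigns to $\alpha=1$ can be verified at no first-order cost, even when $b>a$. The loss nevertheless exceeds every constant multiple of $\sqrt n$.

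We now return to the leader's problem, counting rates at the fixed tolerances $\eta_1,\eta_2$. Let $\bar u_{0,n}$ be the supremum of $n^{-1}\ln(M_0/M_K)-\gamma P_0$ over powers $P_0\le Q$ and verifiably secret codes with $\ln M_1\ge n\beta$. These are the powers and secondary rates at which SU is willing to transmit in (1).

**Theorem 2.** Suppose $0<Q<P^*(1)$, and let $\cosh\vartheta=(1-e^{-2\beta})^{-1}$. For fixed $\eta_1,\eta_2>0$ with $\eta_1+\eta_2<1$,
$$\bar u_{0,n}=u_0(Q,1)-(1+o(1))\,\frac{\pi^{1/4}\mu\,C(bQ)}{\sqrt6\,p\,(2\vartheta\tanh\vartheta)^{3/4}}\cdot\frac{(\ln n)^{3/4}}{\sqrt n}.$$
The choice $P_0=Q-\sqrt{(\ln n)/n}$ attains this expansion.

*Proof.* At $P_0=Q$ we have $p/s=e^{2\beta}-1$, which gives the stated $\vartheta$. For the stated choice of $P_0$, put $\delta_n=C(p/s)-\beta$. Then $\delta_n\asymp\sqrt{(\ln n)/n}$ and $L\sim\frac12\ln n$. The reduction in power costs only $O(\delta_n)$, so Theorem 1 gives the lower bound.

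For the upper bound, note that $u_0(\cdot,1)$ is concave and has positive slope at $Q$. If $Q-P_0\le(\ln n)/\sqrt n$, apply Theorem 1 with $\delta_n$ a large constant multiple of $(\ln n)/\sqrt n$, and use $u_0(P_0,1)\le u_0(Q,1)$.

Otherwise, use (12), which holds for any code, with $\mathcal B=\mathbb R^n$ and $\tau=\sqrt{n\ln n}$. It gives $\ln M_0\le nC(aP_0)+\tau+O(1)$. The loss in utility is then at least of order $(\ln n)/\sqrt n$, which exceeds the stated loss. ∎

*Example.* Take the parameters $a=2.5$, $b=1$, $p=5$ and $\beta=1$ bit from [1]. Then $Q=4/15$ and $\cosh\vartheta=4/3$. The loss in Theorem 2 is about $0.012\,\mu(\ln n)^{3/4}/\sqrt n$ nats per slot. The theorem is asymptotic. With a constant this small, ordinary terms of order $n^{-1/2}$ can be larger at practical blocklengths.

## VIII. Conclusion

We asked whether a primary user that grants spectrum in exchange for privacy can check that the bargain is kept. In the two-user Gaussian model, it can do so at no first-order cost. For fixed tolerances and a secondary rate gap $n^{-1/2}\ll\delta_n\ll1$, the exact leading cost is a closed-form multiple of $\sqrt n\ln^{3/4}(1/\delta_n)$. It arises because every secondary code near capacity contains small symbols, which can be skipped with little trace. Our scheme uses a key of logarithmic length. Removing this key, and treating several secondary users, remain open.
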